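# A Short Proof of the Equivalence of the Two Bounded Semantics for the Modal Mu-Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hella, Kuusisto and Rönnholm proved that, for every ordinal $\Gamma>0$, their $\Gamma$-bounded game-theoretic semantics for the modal mu-calculus agrees with the compositional semantics in which fixed points are replaced by their $\Gamma$-th approximants. We give a short proof of this theorem for all sentences and all Kripke models. The idea is to interpret each label symbol as the set of states from which Eloise wins at that symbol. The clock rules then become the recursion defining the approximants, and one induction on subformulae gives both implications. The proof needs no auxiliary games, no normal form and no termination argument. Finiteness of plays follows as a corollary.

## 1 Introduction

The modal $\mu$-calculus [6] extends modal logic with least and greatest fixed points. Its usual evaluation games have infinite plays, decided by a parity condition. In the *bounded game-theoretic semantics* of Hella, Kuusisto and Rönnholm [1, 2], each fixed point formula instead carries an ordinal clock. A player sets the clock below a given bound $\Gamma>0$ and must lower it whenever the formula is repeated. The main theorem of [1] says that Eloise wins this game exactly when the sentence is true with every fixed point iteration stopped at stage $\Gamma$.

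**The contribution of this article.** We prove that theorem by computing Eloise's winning sets directly. Consider a subformula $\mu X\psi$, and let $A_\gamma$ be the set of states from which she wins at $X$ when the clock of $\mu X\psi$ shows $\gamma$. Her winning sets at the other free labels of $\psi$ do not depend on $\gamma$, since a move from such a label resets this clock. The induction hypothesis for $\psi$ therefore gives

$$A_\gamma=\bigcup_{\delta<\gamma}F(A_\delta),$$

where $F$ is the operator defined by $\psi$. Thus the sets $A_\gamma$ are the approximants of $F$.

This calculation is Lemma 5.1. Its only prerequisites are three standard facts, which we prove in full (Lemmas 2.1, 2.2 and 4.2). None of them mentions clocks or relates games to formulae.

**Comparison with earlier proofs.** The original proof is sketched in [1] and detailed in the preprint version of [2]. It first proves termination by a lexicographic argument and renames labels to reach a normal form. It then introduces an invariant asserting that some assignment satisfies the current formula and solves a system of approximant equations, one for each label. One implication is proved by maintaining this invariant during play. The other needs a second case analysis, by induction on the game tree. Here the game supplies the assignment, and all these steps disappear.

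The closest argument is that of Kołodziejski and Klin for the *countdown $\mu$-calculus* [5, Theorem 7 and Appendix B]. They define games for open formulae under arbitrary valuations and use induction on formulae, with a transfinite induction at each bounded operator. That step compares the game for the fixed point formula with games for its body under modified valuations. Once the variable is reached, the remaining game is identified with one for a smaller ordinal. We keep the induction on formulae, but stay inside the original game. The comparison of plays in different games is replaced by the observation that two positions have the same owner and successors. Their theorem also covers vectorial and unbounded operators, which we do not treat; our comparison concerns the bounded case of their proof.

**Notes on related work.** Induction on open formulae is a classical way of proving adequacy of evaluation games; see [8]. Tracking approximants by tuples of ordinals goes back to the signatures of Streett and Emerson [7], and Hella and Vilander [3] use approximant formulae indexed by clocks. The recursion in Lemma 2.1 is well known and serves as the definition of approximants in [5]. The proof of Lemma 2.2 is the usual attractor construction; see [4].

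## 2 Preliminaries

### 2.1 Syntax and Models

Formulae are built from proposition symbols $p$ and *label symbols* $X$ by the grammar

$$\varphi::=p\mid\neg p\mid X\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\Diamond\varphi\mid\Box\varphi\mid\mu X\varphi\mid\nu X\varphi .$$

The letter $\eta$ stands for $\mu$ or $\nu$, and $\psi$ is the *body* of $\eta X\psi$. A *subformula* always means an occurrence, that is, a node of the syntax tree. We write $\mathrm{Sf}_{\mu\nu}(\varphi)$ for the set of subformulae of $\varphi$ of the form $\eta X\psi$, including $\varphi$ itself if it has this form.

An occurrence of $X$ is *free* in $\varphi$ if no node $\eta X\psi$ of $\varphi$ lies above it. A *sentence* has no free occurrences. In a sentence, the nearest node $\eta X\psi$ above an occurrence of $X$ is its *reference formula* $\mathrm{rf}(X)$. The same symbol may be bound several times.

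A *Kripke model* $\mathcal M=(W,R,V)$ consists of a nonempty set $W$, a relation $R\subseteq W\times W$ and a set $V(p)\subseteq W$ for each $p$. An *assignment* $s$ gives a set $s(X)\subseteq W$ for each label symbol. For any function $f$, we write $f[a/x]$ for the function that sends $x$ to $a$ and otherwise agrees with $f$.

### 2.2 Approximants

The *approximants* of an operator $F:\mathcal P(W)\to\mathcal P(W)$ are defined as follows, where $\lambda$ is a limit ordinal:

$$F_\mu^0=\emptyset,\qquad F_\mu^{\gamma+1}=F(F_\mu^\gamma),\qquad F_\mu^\lambda=\bigcup_{\delta<\lambda}F_\mu^\delta,$$

$$F_\nu^0=W,\qquad F_\nu^{\gamma+1}=F(F_\nu^\gamma),\qquad F_\nu^\lambda=\bigcap_{\delta<\lambda}F_\nu^\delta .$$

An empty intersection is understood to be $W$.

**Lemma 2.1.** *Let $F$ be monotone. If $A_\gamma=\bigcup_{\delta<\gamma}F(A_\delta)$ for all $\gamma\le\Gamma$, then $A_\Gamma=F_\mu^\Gamma$. If $A_\gamma=\bigcap_{\delta<\gamma}F(A_\delta)$ for all $\gamma\le\Gamma$, then $A_\Gamma=F_\nu^\Gamma$.*

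*Proof.* In the first case, the form of the equation shows that the sets $A_\gamma$ increase, that $A_0=\emptyset$, and that $A_\lambda=\bigcup_{\delta<\lambda}A_\delta$ at limits. By monotonicity, the last term in the union for $A_{\gamma+1}$ contains the others, so $A_{\gamma+1}=F(A_\gamma)$. These are the clauses defining $F_\mu^\gamma$. The second case is dual. ∎

### 2.3 Reachability Games

A *reachability game* consists of a set of positions, each with an *owner* (Eloise or Abelard) and a set of *successors*. The owner of the current position chooses a successor, and loses if there is none. Neither player wins an infinite play.

As in [1], strategies are positional: a *strategy* selects a successor at each position of the player that has one. Let $\mathrm{Win}$ be the set of positions from which some strategy of Eloise wins every play.

**Lemma 2.2.** *A position of Eloise is in $\mathrm{Win}$ iff some successor is. A position of Abelard is in $\mathrm{Win}$ iff every successor is.*

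*Proof.* Let $\mathrm{Pre}(S)$ consist of Eloise's positions with some successor in $S$ and Abelard's positions with all successors in $S$. The sets $U_\alpha=\mathrm{Pre}(\bigcup_{\beta<\alpha}U_\beta)$ increase with the ordinal $\alpha$, so they stabilize at a set $U=\mathrm{Pre}(U)$. It suffices to show that $U=\mathrm{Win}$.

Rank each position in $U$ by the first $U_\alpha$ containing it. At each of her positions in $U$, let Eloise select a successor of smaller rank. Every move of Abelard from $U$ also lowers the rank. Hence a play starting in $U$ ends, necessarily at a position of Abelard.

Outside $U$, every move of Eloise stays outside $U$, and Abelard has such a move at each of his positions. By making these moves he never loses. ∎

## 3 Bounded Game-Theoretic Semantics

From now on, fix a Kripke model $\mathcal M=(W,R,V)$, a sentence $\varphi_0$ and an ordinal $\Gamma>0$.

A *clock mapping* is a function $c:\mathrm{Sf}_{\mu\nu}(\varphi_0)\to\{\gamma\mid\gamma\le\Gamma\}$. Let $c_0$ be the clock mapping with constant value $\Gamma$. For $\theta=\eta X\psi$, let $c\langle\gamma/\theta\rangle$ be obtained from $c[\gamma/\theta]$ by *resetting* the clocks of all members of $\mathrm{Sf}_{\mu\nu}(\psi)$ to $\Gamma$.

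**Definition 3.1** ([1]). The *$\Gamma$-bounded evaluation game* is the following reachability game. Its positions are all triples $(w,\varphi,c)$, where $w\in W$, $\varphi$ is a subformula of $\varphi_0$ and $c$ is a clock mapping.

| Formula $\varphi$ | Owner | Successors of $(w,\varphi,c)$ |
|---|---|---|
| $p$ or $\neg p$ | Abelard if true at $w$, Eloise if false | none |
| $\psi_1\vee\psi_2$ or $\psi_1\wedge\psi_2$ | Eloise for $\vee$, Abelard for $\wedge$ | $(w,\psi_1,c)$ and $(w,\psi_2,c)$ |
| $\Diamond\psi$ or $\Box\psi$ | Eloise for $\Diamond$, Abelard for $\Box$ | $(v,\psi,c)$ with $wRv$ |
| $\eta X\psi$ | Eloise for $\mu$, Abelard for $\nu$ | $(w,\psi,c[\gamma/\varphi])$ with $\gamma<\Gamma$ |
| $X$, where $\mathrm{rf}(X)=\theta=\eta X\psi$ | Eloise for $\mu$, Abelard for $\nu$ | $(w,\psi,c\langle\gamma/\theta\rangle)$ with $\gamma<c(\theta)$ |

We write $\mathcal M,w_0\Vdash^\Gamma\varphi_0$ if the *initial position* $(w_0,\varphi_0,c_0)$ is in $\mathrm{Win}$.

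The winning conditions that [1] lists for literals, dead ends of the model and exhausted clocks are all instances of the rule that a player who cannot move loses.

**Example 3.2.** Let $\varphi_0=\nu Y\theta$, where $\theta=\mu X((p\wedge\Diamond Y)\vee\Diamond X)$, and fix the clock value of $\varphi_0$. A move from $Y$ resets the clock of $\theta$. Hence the set $B$ of states from which Eloise wins at $Y$ is independent of that clock.

If the clock of $\theta$ shows a finite number $n$, she wins at $X$ exactly when she can reach, in fewer than $n$ steps, a $p$-state with a successor in $B$. These states form the $n$-th approximant for $\theta$, with $Y$ interpreted as $B$.

## 4 Bounded Compositional Semantics

**Definition 4.1** ([1]). The *$\Gamma$-bounded truth set* $\|\varphi\|_s$ is defined by

$$\|p\|_s=V(p),\qquad \|\neg p\|_s=W\setminus V(p),\qquad \|X\|_s=s(X),$$

$$\|\psi_1\vee\psi_2\|_s=\|\psi_1\|_s\cup\|\psi_2\|_s,\qquad \|\psi_1\wedge\psi_2\|_s=\|\psi_1\|_s\cap\|\psi_2\|_s,$$

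$$\|\Diamond\psi\|_s=\{w\mid v\in\|\psi\|_s\text{ for some }v\text{ with }wRv\},$$

$$\|\Box\psi\|_s=\{w\mid v\in\|\psi\|_s\text{ for all }v\text{ with }wRv\},$$

$$\|\eta X\psi\|_s=(\widehat\psi_{X,s})_\eta^\Gamma,\qquad\text{where }\ \widehat\psi_{X,s}(A)=\|\psi\|_{s[A/X]}.$$

We write $\mathcal M,w_0\vDash^\Gamma\varphi_0$ if $w_0\in\|\varphi_0\|_s$. Since $\varphi_0$ is a sentence, the choice of $s$ is immaterial.

**Lemma 4.2.** *Every operator $\widehat\psi_{X,s}$ is monotone.*

*Proof.* We show by induction on $\varphi$ that $\|\varphi\|_s\subseteq\|\varphi\|_t$ whenever $s(Y)\subseteq t(Y)$ for all $Y$. This is immediate except when $\varphi=\eta X\psi$. In that case put $F=\widehat\psi_{X,s}$ and $G=\widehat\psi_{X,t}$. The induction hypothesis gives $F(A)\subseteq G(B)$ whenever $A\subseteq B$. Thus $F_\eta^\gamma\subseteq G_\eta^\gamma$, by induction on $\gamma$. ∎

## 5 Equivalence of the Two Semantics

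For a subformula $\varphi$ of $\varphi_0$ and a clock mapping $c$, define Eloise's *winning set*

$$E(\varphi,c)=\{w\in W\mid (w,\varphi,c)\in\mathrm{Win}\}.$$

**Lemma 5.1.** *Let $\varphi$ be a subformula of $\varphi_0$, $c$ a clock mapping and $s$ an assignment such that*

1. *$c(\theta)=\Gamma$ for every $\theta\in\mathrm{Sf}_{\mu\nu}(\varphi)$, and*
2. *$s(Y)=E(Y,c)$ for every label occurrence $Y$ that is free in $\varphi$.*

*Then $E(\varphi,c)=\|\varphi\|_s$.*

*Proof.* We use induction on $\varphi$, for all $c$ and $s$. For a literal the claim holds by the rules of the game, and for a label it is condition 2. For $\vee$, $\wedge$, $\Diamond$ and $\Box$, both conditions pass to the immediate subformulae, and Lemma 2.2 says that $E(\cdot,c)$ obeys the same clause as $\|\cdot\|_s$.

Let $\varphi=\mu X\psi$. Put $F=\widehat\psi_{X,s}$, and for $\gamma\le\Gamma$ put

$$c_\gamma=c[\gamma/\varphi],\qquad A_\gamma=\bigcup_{\delta<\gamma}E(\psi,c_\delta).$$

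By Lemma 2.2, $E(\varphi,c)=A_\Gamma$. Fix $\gamma<\Gamma$. We check that the induction hypothesis applies to $\psi$, $c_\gamma$ and $s[A_\gamma/X]$. Condition 1 is inherited from $c$. For condition 2, there are two kinds of free occurrences in $\psi$.

- *An occurrence of $X$.* Its reference formula is $\varphi$. The clocks inside $\psi$ already have value $\Gamma$, so the successors of $(w,X,c_\gamma)$ are the positions $(w,\psi,c_\delta)$ with $\delta<\gamma$. By Lemma 2.2, $E(X,c_\gamma)=A_\gamma$.

- *An occurrence of a symbol $Y\ne X$.* It is free in $\varphi$, so $\varphi$ lies in the body of $\mathrm{rf}(Y)$. A move from $Y$ therefore resets the clock of $\varphi$, which is the only clock on which $c_\gamma$ and $c$ differ. Thus $(w,Y,c_\gamma)$ and $(w,Y,c)$ have the same owner and the same successors. By Lemma 2.2, $E(Y,c_\gamma)=E(Y,c)=s(Y)$.

The induction hypothesis now gives $E(\psi,c_\gamma)=\|\psi\|_{s[A_\gamma/X]}=F(A_\gamma)$ for every $\gamma<\Gamma$. Substituting this into the definition of the sets $A_\gamma$, we obtain

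$$A_\gamma=\bigcup_{\delta<\gamma}F(A_\delta)\qquad\text{for all }\gamma\le\Gamma .$$

By Lemmas 4.2 and 2.1, $E(\varphi,c)=A_\Gamma=F_\mu^\Gamma=\|\varphi\|_s$.

If $\varphi=\nu X\psi$, then Abelard owns the positions at $\varphi$ and at the occurrences of $X$ that it binds. The same argument, with intersections in place of unions, gives $E(\varphi,c)=F_\nu^\Gamma=\|\varphi\|_s$. ∎

**Theorem 5.2** (Hella, Kuusisto and Rönnholm). *For every ordinal $\Gamma>0$, Kripke model $\mathcal M$, state $w_0$ and sentence $\varphi_0$,*

$$\mathcal M,w_0\vDash^\Gamma\varphi_0\quad\text{iff}\quad\mathcal M,w_0\Vdash^\Gamma\varphi_0 .$$

*Proof.* Apply Lemma 5.1 to $\varphi_0$, $c_0$ and any assignment. Condition 1 is the definition of $c_0$, and condition 2 is vacuous. ∎

## 6 Standard Semantics and Finiteness of Plays

We recover two accompanying results of [1, 2]. The *standard semantics* is defined as in Definition 4.1, except that $\mu$ and $\nu$ denote least and greatest fixed points.

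**Corollary 6.1.** *Suppose that $\Gamma\ge\mathrm{card}(W)^+$, or that $W$ is finite and $\Gamma\ge\mathrm{card}(W)$. Then $\mathcal M,w_0\Vdash^\Gamma\varphi_0$ iff $\varphi_0$ is true at $w_0$ in the standard semantics.*

*Proof.* For monotone $F$, the sets $F_\mu^\gamma$ increase and are contained in every fixed point of $F$. They gain a state at every successor step until they reach a fixed point. By the assumption on $\Gamma$, the set $F_\mu^\Gamma$ is therefore the least fixed point. Dually, $F_\nu^\Gamma$ is the greatest. By induction on formulae, the bounded and standard truth sets coincide, and Theorem 5.2 applies. ∎

So far we have not used that plays are finite. This fact follows from the theorem by giving every move to Abelard.

**Corollary 6.2.** *For every $\Gamma>0$, all plays from an initial position are finite, and one of the players has a positional winning strategy from that position.*

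*Proof.* In $\varphi_0$, replace $\vee,\Diamond,\mu$ by $\wedge,\Box,\nu$ and delete all negation signs. In $\mathcal M$, make every proposition symbol true everywhere. The graph of positions is unchanged up to isomorphism, but Abelard now owns every position.

By induction, every subformula of the new sentence has truth set $W$ under the assignment with constant value $W$. Indeed, in the $\nu$-case the operator satisfies $F(W)=W$, so all the sets $F_\nu^\gamma$ equal $W$. By Theorem 5.2, Eloise has a winning strategy from every initial position. As she makes no choices, she wins every play from there. Every such play is therefore finite.

Return to the original game. If the initial position is outside $\mathrm{Win}$, the proof of Lemma 2.2 gives Abelard a positional strategy with which he never loses. Since plays are finite, this strategy is winning. ∎

## 7 Conclusion

Each of the two clock rules has one role in the equivalence. Lowering a clock produces the union or intersection in the recursion for approximants. Resetting the inner clocks keeps the winning sets at outer labels constant, so that the same operator is applied at every stage. For other clocking patterns, such as those suggested in [1], the two bullet points in the proof of Lemma 5.1 are the places to examine when seeking a compositional semantics.

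## References

[1] L. Hella, A. Kuusisto & R. Rönnholm (2020): *Bounded Game-Theoretic Semantics for Modal Mu-Calculus and Some Variants*. GandALF 2020, EPTCS. arXiv:2009.10880.

[2] L. Hella, A. Kuusisto & R. Rönnholm (2022): *Bounded game-theoretic semantics for modal mu-calculus*. Information and Computation, article 104882, doi:10.1016/j.ic.2022.104882. Preprint: arXiv:1706.00753.

[3] L. Hella & M. Vilander (2019): *Formula size games for modal logic and μ-calculus*. Journal of Logic and Computation 29(8), pp. 1311–1344.

[4] E. Grädel, W. Thomas & T. Wilke, editors (2002): *Automata, Logics, and Infinite Games*. LNCS 2500, Springer.

[5] J. Kołodziejski & B. Klin (2022): *Countdown μ-Calculus*. MFCS 2022, LIPIcs 241, pp. 64:1–64:14. Full version: arXiv:2208.00536.

[6] D. Kozen (1983): *Results on the propositional μ-calculus*. Theoretical Computer Science 27, pp. 333–354.

[7] R. S. Streett & E. A. Emerson (1989): *An automata theoretic decision procedure for the propositional mu-calculus*. Information and Computation 81(3), pp. 249–264.

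[8] Y. Venema: *Lectures on the modal μ-calculus*. Lecture notes, ILLC, University of Amsterdam.
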